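\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bA}{\boldsymbol{A}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Capacity of Single-Server Private Information Retrieval with Coded Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants one of $K$ independent uniform messages held by a single server, and must hide which one. The user already knows a linear combination of $M$ messages, whose support and nonzero coefficients are uniformly random and unknown to the server. For coefficient fields with at least three elements, Heidarzadeh, Kazemi, and Sprintson found the capacity of this problem, both when the demand is uniform outside the support and when it is uniform inside it. This paper gives a short, self-contained proof of both theorems over their full range of parameters, with converses that cover nonlinear protocols. One protocol, shown to be private by symmetry, replaces the five original ones. When the demand is inside the support and $3\le M\le K-1$, a single pair of sums is optimal throughout, and the converse reduces to comparing the supports attached to three indices.
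\end{abstract}

\section{Introduction}

Private information retrieval (PIR) asks how much a user must download in order to obtain one of $K$ messages while keeping its index secret. With one server and information-theoretic privacy, all $K$ messages are needed~\cite{Chor}. The cost drops if there are several non-colluding servers~\cite{Chor,SunJafar}, or if the user has side information. In particular, Kadhe \emph{et al.}~\cite{Kadhe} showed that a user who holds $M$ random messages, with indices unknown to the server, needs to download exactly $\lceil K/(M+1)\rceil$ messages' worth of data.

Heidarzadeh, Kazemi, and Sprintson~\cite{HKS18} introduced PIR with coded side information (PIR-CSI), in which the user holds only one linear combination of $M$ messages. They determined the capacity when the demand is outside the support of this combination (Model~I) and when it is inside (Model~II). Their proof uses one protocol for Model~I and four for Model~II. Most of these sample from a specially chosen distribution, and their privacy is verified by computing the probability of each query. The journal version~\cite{HKS21}, which contains the simplest earlier proof that we know, replaces the Model~I protocol by a simpler Modified Partition-and-Code protocol, and still uses separate protocols for different ranges of $M$ in Model~II. The variant in which the support must also be hidden is studied in~\cite{HKS21,LuJafar}, and is not considered here.

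\subsection{Main Contributions}

We reprove both capacity theorems of~\cite{HKS18} under the same assumptions. No earlier result is used as a black box. The proof is simpler in three ways.

\begin{itemize}
\item \emph{One protocol for both models.} Any fixed list of linear combinations that is useful for every demand becomes a private protocol when the messages are randomly permuted and rescaled (Lemma~\ref{lem:sym}). All choices are uniform, and privacy is proved once, without binomial coefficients or cases.

\item \emph{One code for Model~II.} The two sums $X_1+\dots+X_{M-1}$ and $X_1+\dots+X_M$ form such a list for every $M$. For $M=2$ and $M=K$, one of them suffices. The distinction between small and large $M$, at about $K/2$, disappears.

\item \emph{A direct converse for Model~II.} Each index determines a plane of linear forms. For $3\le M\le K-1$, a comparison of supports shows that two of these planes meet only in zero, and a one-line entropy bound finishes the proof. In~\cite{HKS18}, this converse takes a nested case analysis with several chains of entropy inequalities.
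\end{itemize}

Several ingredients come from earlier work. The fact that every index must be decodable from some side information is used in~\cite{Kadhe,HKS18}. Our converse for Model~I is the greedy argument of~\cite{Kadhe}, which rests on the acyclic-subgraph bound for index coding~\cite{BBJK}; we include it for completeness. The closest precedent for Lemma~\ref{lem:sym} is~\cite[Theorem~2]{KHSK}, where a locally recoverable code is randomly permuted to give a protocol for uncoded side information. We add rescaling, and replace the probability calculation by a transitivity argument that applies to both models. In Model~I, the resulting protocol is a variant of the one in~\cite{HKS21}. In Model~II, the ways of decoding from a sum of $M-1$ terms and from a sum of $M$ terms both appear in~\cite{HKS18}, in different protocols. What we add is to use one sum of each kind, with nested supports.

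\section{Problem Formulation}\label{sec:model}

We state the model of~\cite{HKS18} in vector notation. Fix a prime power $q\ge3$ and integers $m,K\ge1$, and write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. The server holds $X=(X_1,\dots,X_K)$, whose entries are independent and uniform in $\F_{q^m}$. Each has entropy $L=m\log_2q$. For $I\subseteq[K]$, let $X_I=(X_i)_{i\in I}$, and let $\one_I\in\F_q^K$ be the indicator vector of $I$. We write $e_i=\one_{\{i\}}$ and $v\cdot X=\sum_i v_iX_i$, and use $\langle\cdot\rangle$ for the span over $\F_q$.

The user wants $X_w$ and knows $c\cdot X$, where $c\in\F_q^K$ has exactly $M$ nonzero entries. Such a pair $(w,c)$ is called a \emph{state} if it meets the condition of the model in force:

\smallskip
\emph{Model~I} ($0\le M<K$): $w\notin\supp c$.

\emph{Model~II} ($1\le M\le K$): $w\in\supp c$.
\smallskip

\noindent The user's state $(\bW,\bc)$ is independent of $X$ and uniform on the set $\Omega$ of all states. Equivalently, the support, the nonzero coefficients, and the demand are drawn uniformly in turn. The server knows the model and $M$, but not the state.

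In a \emph{protocol}, the user generates a discrete query $\bQ$ from its state and private randomness, independently of $X$.\footnote{In~\cite{HKS18} the query may formally depend on $Y=c\cdot X$, but must be independent of every other linear combination of the messages. This is the same model. For $M\ge1$, one such combination is $\lambda Y$ with $\lambda\in\F_q\setminus\{0,1\}$, so the query is independent of $Y$, and hence of $X$. For $M=0$, $Y$ is constant.} The server replies with $\bA=f_{\bQ}(X)$, where the functions $f_Q$ are arbitrary. Two conditions must hold.

\smallskip
\emph{Privacy:} $\mathbb{P}(\bW=w\mid\bQ,X)=1/K$ for all $w\in[K]$. As $(\bW,\bQ)$ is independent of $X$, this just says that $\bW$ is uniform given $\bQ$.

\emph{Recoverability:} $H(X_{\bW}\mid\bA,\bQ,\bc\cdot X,\bW,\bc)=0$.
\smallskip

The \emph{download cost} $D=H(\bA\mid\bW,\bc)$ is the entropy of the answer averaged over the states, and the \emph{rate} is $L/D$. The \emph{capacities} $C_{\mathrm{I}}$ and $C_{\mathrm{II}}$ are the suprema of the rates in the two models.

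We record what the two conditions imply for the converses. Since $X$ is independent of $(\bQ,\bW,\bc)$,
\[
D\ge H(\bA\mid\bQ,\bW,\bc)=\sum_Q\mathbb{P}(\bQ=Q)\,H(f_Q(X)).
\]
It therefore suffices to fix a query $Q$ of positive probability and bound the entropy of $A=f_Q(X)$ from below. By privacy, for each $i\in[K]$ some state $(i,b_i)$ occurs together with $Q$ with positive probability. Put $S_i=\supp b_i$ and $Y_i=b_i\cdot X$. Conditioning on this state and on $Q$ leaves $X$ uniform, so recoverability gives
\begin{equation}\label{eq:decode}
X_i\text{ is a function of }(A,Y_i)\quad\text{for every }i\in[K].
\end{equation}
Finally, if a random variable $Z$ is independent of $X_I$, and $(A,Z)$ determines $X_I$, then
\begin{equation}\label{eq:bound}
H(A)\ge H(A\mid Z)\ge H(X_I\mid Z)=|I|\,L.
\end{equation}
Each converse below is a choice of $I$ and $Z$.

\section{Main Results}

The following are Theorems~1 and~2 of~\cite{HKS18}. Both hold in the setting of Section~\ref{sec:model} for every fixed $q\ge3$ and $m\ge1$.

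\begin{theorem}\label{thm:I}
In Model~I, for all $0\le M<K$,
\[
C_{\mathrm{I}}=\left\lceil\frac{K}{M+1}\right\rceil^{-1}.
\]
\end{theorem}

\begin{theorem}\label{thm:II}
In Model~II, for all $1\le M\le K$,
\[
C_{\mathrm{II}}=
\begin{cases}
\infty, & M=1,\\
1, & M=2\ \text{ or }\ M=K\ge2,\\
1/2, & 3\le M\le K-1.
\end{cases}
\]
\end{theorem}

Theorem~\ref{thm:I} follows from Lemmas~\ref{lem:convI} and~\ref{lem:achI}. In Theorem~\ref{thm:II}, a user with $M=1$ already holds a nonzero multiple of its demand and downloads nothing. The remaining cases follow from Lemmas~\ref{lem:convII} and~\ref{lem:achII}.

\section{The PIR-CSI--I Problem}

\subsection{Proof of Converse for Theorem~\ref{thm:I}}

\begin{lemma}\label{lem:convI}
In Model~I, every protocol has $D\ge nL$, where $n=\lceil K/(M+1)\rceil$.
\end{lemma}

\begin{proof}
Choose $i_1,\dots,i_n$ in turn, with $i_t$ outside the sets $S_{i_s}\cup\{i_s\}$ for $s<t$. This is possible because those sets contain at most $(n-1)(M+1)<K$ indices. Let $I=\{i_1,\dots,i_n\}$ and $Z=X_{[K]\setminus I}$.

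The set $S_{i_t}$ contains neither $i_t$ nor any index chosen later. Hence $Y_{i_t}$ is a function of $Z$ and $X_{i_1},\dots,X_{i_{t-1}}$. By~\eqref{eq:decode} and induction on $t$, the pair $(A,Z)$ determines $X_I$, and~\eqref{eq:bound} applies.
\end{proof}

\subsection{Proof of Achievability for Theorem~\ref{thm:I}}

We describe a protocol that works in either model. Say that $v\in\F_q^K$ \emph{serves} the index $j$ if $e_j\in\langle v,b\rangle$ for some state $(j,b)$. A \emph{template} is a list $v_1,\dots,v_n$ such that every $j\in[K]$ is served by some $v_t$. Given a template, fix for each $j$ one state $\omega_j$ that witnesses this.

Let $G$ be the group of $K\times K$ monomial matrices over $\F_q$. Thus each $g\in G$ has the form $ge_j=d_je_{\pi(j)}$, with $\pi$ a permutation of $[K]$ and all $d_j\ne0$. The group acts on $\Omega$ by $g(j,b)=(\pi(j),gb)$. This action is transitive: given two states, permute the coordinates to match their demands and supports, and then rescale to match their coefficients. Say that $g$ \emph{fits} the $K$ states $g\omega_1,\dots,g\omega_K$, and no others.

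\subsubsection*{Random Relabeling Protocol}\mbox{}

\emph{Step 1:} The user sends a matrix $g$ drawn uniformly from those that fit its state $(w,c)$.

\emph{Step 2:} The server returns $(gv_1)\cdot X,\dots,(gv_n)\cdot X$.

\emph{Step 3:} The user computes $X_w$ as a linear combination of $c\cdot X$ and one of these symbols.

\begin{lemma}\label{lem:sym}
In either model, for any template of length $n$, this protocol is private and recoverable, and has $D\le nL$.
\end{lemma}

\begin{proof}
For $h\in G$, the matrix $g$ fits $\omega$ if and only if $hg$ fits $h\omega$. By transitivity, every state is therefore fitted by the same number of matrices. This number is positive, since the identity fits $\omega_1$. As the state is uniform, all pairs $(\omega,g)$ in which $g$ fits $\omega$ are equally likely. So, given the query $g$, the state is uniform on $g\omega_1,\dots,g\omega_K$. Their demands $\pi(1),\dots,\pi(K)$ run through $[K]$ exactly once, which proves privacy.

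For recoverability, write $(w,c)=g\omega_j$ with $\omega_j=(j,b)$, and take $t$ with $e_j\in\langle v_t,b\rangle$. Applying $g$ gives $d_je_w\in\langle gv_t,c\rangle$, so Step~3 is possible. The answer consists of $n$ elements of $\F_{q^m}$, so $D\le nL$.
\end{proof}

\begin{lemma}\label{lem:achI}
In Model~I, some protocol has $D\le nL$, where $n=\lceil K/(M+1)\rceil$.
\end{lemma}

\begin{proof}
Cover $[K]$ by $n$ subsets of size exactly $M+1$, allowing overlaps. For each such subset $B$, the vector $\one_B$ serves every $j\in B$, with $b=\one_B-e_j$. These $n$ vectors form a template, and Lemma~\ref{lem:sym} applies.
\end{proof}

\section{The PIR-CSI--II Problem}

\subsection{Proof of Converse for Theorem~\ref{thm:II}}

\begin{lemma}\label{lem:convII}
In Model~II, every protocol has $D\ge L$ if $M\ge2$, and $D\ge2L$ if $3\le M\le K-1$.
\end{lemma}

\begin{proof}
Linearly independent vectors of $\F_q^K$ remain so over $\F_{q^m}$, so their products with $X$ are independent random variables. For $M\ge2$, each $P_i=\langle e_i,b_i\rangle$ has dimension two. Hence~\eqref{eq:decode} and~\eqref{eq:bound}, with $I=\{1\}$ and $Z=Y_1$, give the first bound. Likewise, if $P_i\cap P_j=\{0\}$ for some $i\ne j$, then $I=\{i,j\}$ and $Z=(Y_i,Y_j)$ give the second.

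Let $3\le M\le K-1$, and suppose that there is no such pair. Recall that $i\in S_i$, and put $T_i=S_i\setminus\{i\}$. A nonzero vector of $P_i$ has support $\{i\}$, $T_i$, or $S_i$, and these have the distinct sizes $1<M-1<M$. Since any two of the planes share a nonzero vector,
\begin{equation}\label{eq:either}
S_i=S_j\quad\text{or}\quad T_i=T_j\qquad\text{for all }i\ne j.
\end{equation}
Pick $j\in T_1$ and $k\in[K]\setminus S_1$. Then $S_k\ne S_1$, so $T_k=T_1$. Now $j$ lies in $T_1$ and in $T_k$, but not in $T_j$. By~\eqref{eq:either}, this forces $S_1=S_j=S_k$, a contradiction.
\end{proof}

\subsection{Proof of Achievability for Theorem~\ref{thm:II}}

\begin{lemma}\label{lem:achII}
In Model~II with $M\ge2$, some protocol has $D\le2L$. If $M=2$ or $M=K$, some protocol has $D\le L$.
\end{lemma}

\begin{proof}
Let $u=\one_{[M-1]}$ and $v=\one_{[M]}$. Since $q\ge3$, we may fix $\lambda\in\F_q\setminus\{0,1\}$. Then:
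\begin{itemize}
\item $u$ serves every $j\ge M$, with $b=u+e_j$;
\item $v$ serves every $j\le M$, with $b=v-\lambda e_j$.
\end{itemize}
In both cases $b$ has exactly $M$ nonzero entries, one of them at $j$, so $(j,b)$ is a state. Thus $u,v$ is a template. If $M=K$, then $v$ alone is a template. If $M=2$, then $u=e_1$ also serves the index $1$, so $u$ alone is a template. In each case, Lemma~\ref{lem:sym} gives the protocol.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Chor}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.

\bibitem{SunJafar}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{Kadhe}
S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' arXiv:1709.00112, 2017.

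\bibitem{HKS18}
A.~Heidarzadeh, F.~Kazemi, and A.~Sprintson, ``Capacity of single-server single-message private information retrieval with coded side information,'' in \emph{Proc. IEEE Information Theory Workshop}, 2018; arXiv:1806.00661.

\bibitem{HKS21}
A.~Heidarzadeh, F.~Kazemi, and A.~Sprintson, ``The role of coded side information in single-server private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:1910.07612.

\bibitem{LuJafar}
Y.~Lu and S.~A. Jafar, ``On single server private information retrieval with private coded side information,'' arXiv:2202.07693, 2022.

\bibitem{BBJK}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{KHSK}
S.~Kadhe, A.~Heidarzadeh, A.~Sprintson, and O.~O. Koyluoglu, ``On an equivalence between single-server PIR with side information and locally recoverable codes,'' arXiv:1907.00598, 2019.

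\end{thebibliography}

\end{document}
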